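# Exact worst-case error of fixed margin classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The fixed margin perceptron and the incremental margin algorithm (IMA) return hyperplanes whose margin is at least a prescribed value $\gamma_f$, which may be smaller than the maximal margin $\gamma^*$. We determine what this guarantee is worth on unseen data. Consider hyperplanes through the origin and $m$ i.i.d. examples of norm at most $R$ in an infinite-dimensional Hilbert space, with ties counted as errors. When the margins are held fixed and $m\to\infty$, the worst-case error of a hyperplane with margin at least $\gamma_f$ is $(N\ln m+O(\ln\ln m))/m$, where

$$N=\left\lfloor (R^2-\gamma^{*2})\left(\frac1{\gamma_f^2}-\frac1{\gamma^{*2}}\right)\right\rfloor .$$

One distribution, independent of $m$ and $\gamma_f$, attains this value. Maximizing over $\gamma^*$ shows that the exact leading coefficient of the classical hard margin bound is $\lfloor (R/\gamma_f-1)^2\rfloor$. We also show that IMA does better than its margin can certify. Under cyclic or randomly shuffled presentation, all of its intermediate solutions satisfy the optimal bound, with no factor $\ln m$.

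*Keywords:* Perceptron algorithm; Large margin classifiers; Version space; Generalization bounds

## 1. Introduction

A common reason for approximating the maximal margin hyperplane is the expectation that an approximation will generalize about as well as the support vector machine (SVM). The fixed margin perceptron (FMP) and the incremental margin algorithm of Leite and Fonseca Neto [14] are built on this idea. FMP finds some element of the version space of hyperplanes with margin at least $\gamma_f$. IMA passes through a shrinking sequence of these spaces and may be interrupted at any stage. In the experiments of [14], the interrupted algorithm was about as accurate as the SVM. This raises the question of how much each margin increment buys.

Known results describe two extremes. Every hyperplane with margin $\gamma_f$ has error $O(R^2\ln m/(\gamma_f^2m))$. This was proved by Grønlund et al. [7], improving on [2], and was refined by Larsen and Schalburg [13] to a bound that is tight up to an unspecified constant. For the exact SVM, Hanneke and Kontorovich [9,10] remove the logarithm. Glasgow et al. [6] study nearly maximal margins for particular distributions. These results do not say at which margin the logarithm disappears, or what its coefficient is.

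In this paper, we answer both questions for hyperplanes through the origin in unrestricted dimension. For margins that stay fixed as $m$ grows, the worst-case coefficient of $(\ln m)/m$ is the integer $N$ above. It decreases in unit steps as $\gamma_f$ increases, and it vanishes exactly when

$$\gamma_f>\gamma^*\sqrt{1-\gamma^{*2}/R^2}.$$

Thus no fixed quality of approximation, such as 99%, implies the SVM bound for all values of $R/\gamma^*$. Nevertheless, we prove that IMA itself satisfies that bound at every stage, by an argument that uses its update rule.

Section 2 gives the notation and two standard tools. The lower bound is constructed in Section 3 and matched in Section 4. Section 5 treats IMA, Section 6 evaluates $N$ for the margins reported in [14], and Section 7 concludes.

## 2. Preliminaries

The feature space $\mathscr F$ is a real separable Hilbert space. The training set $z_m=\{(x_i,y_i)\}_{i=1}^m$ is drawn i.i.d. from a distribution $P$ on $\{x\in\mathscr F:\|x\|\le R\}\times\{-1,+1\}$. We write $s=yx$ for a signed example. As in [14], hyperplanes pass through the origin, and

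$$\gamma(w)=\min_i\frac{\langle s_i,w\rangle}{\|w\|},\qquad \mathscr V(z_m,\gamma_f)=\{w\ne0:\gamma(w)\ge\gamma_f\}.$$

For separable $z_m$, the maximal margin $\gamma^*$ is the reciprocal of the length of the shortest $u$ with $\langle s_i,u\rangle\ge1$ for all $i$.

We say that $w$ *misclassifies* $s$ if $\langle s,w\rangle\le0$, and denote the probability of this event by $\operatorname{err}(w)$. Our object of study is

$$E_m(\gamma_f)=\sup\{\operatorname{err}(w):w\in\mathscr V(z_m,\gamma_f)\},$$

taken to be zero when the version space is empty. For $0<\gamma_f\le\gamma\le R$, define

$$\nu(\gamma,\gamma_f)=(R^2-\gamma^2)\left(\frac1{\gamma_f^2}-\frac1{\gamma^2}\right)=\left(\frac R{\gamma_f}-1\right)^2-\left(\frac R\gamma-\frac\gamma{\gamma_f}\right)^2. \tag{1}$$

The first tool is the usual measure of progress for on-line maximal margin algorithms (see [15]).

**Lemma 2.1.** *Let $c$ be the shortest vector of a nonempty closed convex set. Every $u$ in the set satisfies $\langle u,c\rangle\ge\|c\|^2$ and $\|u\|^2\ge\|c\|^2+\|u-c\|^2$.*

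**Proof.** Both inequalities restate the optimality condition $\langle u-c,c\rangle\ge0$. □

The second tool is symmetrization with a large ghost sample, as in Devroye [5]. For an integer $L\ge2$, draw a *pool* of $Lm$ i.i.d. examples. Choose $m$ of its positions uniformly at random to form $z_m$, in pool order, and call the other examples *ghosts*.

An *inspection* knows the pool but not the chosen positions. It examines distinct positions one at a time, and learns whether each holds a training example (a *hit*). Each choice may depend on the earlier answers. If the inspection stops early, we complete it by examining the remaining positions in order. Let $H_j$ be the number of hits in the first $j$ examinations.

**Lemma 2.2.** (a) *Let $W$ be a set of vectors determined by $z_m$, and possibly by randomness independent of the examples. For $0<p\le1$,*

$$\Pr[\exists w\in W:\operatorname{err}(w)\ge p]\le2\Pr[\exists w\in W\text{ misclassifying at least }\lfloor(L-1)mp\rfloor\text{ ghosts}].$$

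(b) *Given the pool, the answers of an inspection form a uniformly random arrangement of $m$ hits and $(L-1)m$ misses. For $0<\theta<1$,*

$$\Pr[H_j\le h]\le\theta^{-h}e^{-(1-\theta)j/L}. \tag{2}$$

**Proof.** (a) Condition on everything except the values of the ghosts, and take $w\in W$ with $\operatorname{err}(w)\ge p$ if there is one. The number of ghosts it misclassifies is binomial. A binomial variable is at least the integer part of its mean with probability at least $1/2$ [12].

(b) Given the past, the remaining training positions form a uniform subset of the unexamined positions. The answers are therefore draws without replacement. By Hoeffding [11, Theorem 4], a convex function of their sum has expectation no larger than under draws with replacement. Hence $\mathbb E\,\theta^{H_j}\le(1-(1-\theta)/L)^j$, and Markov's inequality gives (2). □

## 3. Lower bound for the fixed margin version space

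Lower bounds with a logarithmic factor are usually obtained from hypotheses that err on atoms missed by the sample; see Auer and Ortner [1] and, for margins, Grønlund et al. [7]. We use the same idea. Here the geometry is chosen to lose no constant, and the atom weights are chosen to serve all large $m$.

Let $0<\gamma<R$ and $r=\sqrt{R^2-\gamma^2}$, and let $e_0,e_1,e_2,\dots$ be orthonormal. Under the distribution $P_\gamma$, the label $y$ is uniform, an independent category $J$ takes the value $j\ge2$ with probability $p_j=c_0/(j\ln^2j)$, and

$$x=y\gamma e_0+re_J .$$

The constant $c_0$ normalizes the probabilities. Thus one feature carries the label, and the others encode an irrelevant category. Call a category *one-sided* if it occurs in $z_m$ with label $+1$ but not with label $-1$.

**Lemma 3.1.** *Let $\tau=\ln m-5\ln\ln m$. For every fixed $N$, with probability tending to one there are at least $N$ one-sided categories $j$ with $p_j/2\ge\tau/m$.*

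**Proof.** Let $j_0$ be the largest index with $p_{j_0}/2\ge\tau/m$, so that $j_0\sim c_0m/(2\ln^3m)$. Let $M$ be the set of integers between $(1-1/\ln m)j_0$ and $j_0$. Then $|M|=\Theta(m/\ln^4m)$. For $j\in M$ we have $p_j/p_{j_0+1}=1+O(1/\ln m)$, and therefore

$$\tau\le mp_j/2\le\tau+O(1).$$

The pair $(j,-1)$ is absent from the sample with probability $(1-p_j/2)^m=\Theta(\ln^5m/m)$. The number $X$ of such absent pairs with $j\in M$ thus has mean $\Theta(\ln m)$. The absences are negatively correlated, since $1-a-b\le(1-a)(1-b)$ for $a,b\ge0$. Hence $\operatorname{Var}X\le\mathbb EX$, and Chebyshev's inequality gives $\Pr[X\ge N]\to1$.

Finally, the probability that some $j\in M$ is absent with both labels is at most $|M|e^{-2\tau}\to0$. □

**Theorem 3.2.** (*Lower bound*): *Fix $0<\gamma_f\le\gamma<R$ and let $N=\lfloor\nu(\gamma,\gamma_f)\rfloor$. Under $P_\gamma$, with probability tending to one, $\gamma^*=\gamma$, the maximal margin hyperplane has error zero, and some $u\in\mathscr V(z_m,\gamma_f)$ satisfies*

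$$\operatorname{err}(u)\ge N\,\frac{\ln m-5\ln\ln m}{m}.$$

*If $\gamma_f\ge\gamma/\sqrt2$, this vector can be written as $u=\sum_i\alpha_iy_ix_i$ with all $\alpha_i\ge0$.*

The last assertion shows that, for such margins, the dual representation used by FMP does not exclude the bad hypotheses.

**Proof.** With probability tending to one, category 2 occurs with both labels. The two corresponding signed examples have average $\gamma e_0$, so every unit vector $w$ has $\gamma(w)\le\gamma\langle w,e_0\rangle$. Consequently $\gamma^*=\gamma$, and the maximal margin direction is $e_0$, which has error zero.

Let $I$ consist of $N$ categories given by Lemma 3.1, and put

$$u=\frac{e_0}\gamma+\sum_{j\in I}\frac{e_j}r .$$

The value $y\langle x,u\rangle$ is $1+y$ if $J\in I$, and is 1 otherwise. It is therefore at least 1 on the training set, while

$$\|u\|^2=\frac1{\gamma^2}+\frac N{r^2}\le\frac1{\gamma_f^2}.$$

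Thus $u\in\mathscr V(z_m,\gamma_f)$, and $\operatorname{err}(u)=\sum_{j\in I}p_j/2\ge N\tau/m$.

For the last assertion, write

$$u=\frac1{r^2}\sum_{j\in I}(\gamma e_0+re_j)+\left(\frac1{\gamma^2}-\frac N{r^2}\right)\gamma e_0 .$$

Each $\gamma e_0+re_j$ is a signed training example, and $\gamma e_0$ is an average of two of them. The last coefficient is at least $2/\gamma^2-1/\gamma_f^2\ge0$. □

Ties matter only when $\nu(\gamma,\gamma_f)$ is an integer. Otherwise the coefficients $1/r$ can be increased slightly, which makes the errors strict. The construction also works for augmented points $(x,1)$, whose squared radius is $R^2+1$.

## 4. Matching upper bound

Compression bounds [16] charge $\ln m$ for each example needed to describe a hypothesis. Bousquet et al. [4] showed that this charge disappears for stable compression schemes. Hanneke [8] related the presence of the logarithm for arbitrary consistent hypotheses to the star number of the class.

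Our argument uses both kinds of compression. Training examples are found by an inspection and cost no $\ln m$. Only a few misclassified ghosts have to be named, and the task is to show that $N$ of them suffice.

In the proofs below we scale the data so that $R=1$. Algorithm 1 has a tolerance $\beta>0$. It also receives *advice*, which consists of a number $a$ and a list of pool positions. The vectors $c$ and $v$ are always the shortest vectors satisfying their respective constraints, and both are initially zero. If the constraints become infeasible, the algorithm stops. Once the direction $d$ is defined, $s^\perp$ denotes the component of $s$ orthogonal to $d$, and

$$g(s)=a\langle s,d\rangle+\langle s^\perp,v\rangle .$$

**Algorithm 1.** Inspection with advice.

```
1:  Input: pool, β, a, list
2:  while some unexamined s has <s,c> < 1 − β do
3:     examine the first such s
4:     if it is a hit, add the constraint <s,c> ≥ 1 on c
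5:  end while
6:  d ← c/‖c‖
7:  loop
8:     if some unexamined s has g(s) < 1 − 2β then
9:        examine the first such s
10:       if it is a hit, add the constraint g(s) ≥ 1 − β on v
11:    else if the list is not exhausted then
12:       read its next example s, add the constraint g(s) ≤ β on v
13:    else stop
14: end loop
```

**Lemma 4.1.** *Let $\kappa\ge1$, $0<\varepsilon\le1$ and $\beta=\varepsilon/(22\kappa^2)$. Suppose that $\gamma(w)\ge1/\kappa$. Then there are a multiple $a\in[0,\kappa]$ of $\beta$ and a list of length at most $\nu(\gamma^*,\gamma(w))+\varepsilon$ for which Algorithm 1 examines every ghost misclassified by $w$ and makes at most $2\kappa^2/\beta^2$ hits.*

**Proof.** Let $u$ be the positive multiple of $w$ with $\min_i\langle s_i,u\rangle=1$, and let $K=1/\gamma^{*2}$. Then

$$1\le K\le\|u\|^2\le\kappa^2,\qquad \nu:=\nu(\gamma^*,\gamma(w))=(1-1/K)(\|u\|^2-K).$$

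In the first loop $\|c\|^2\le K$. Each hit moves $c$ by at least $\beta$, and so increases $\|c\|^2$ by at least $\beta^2$, by Lemma 2.1. This loop therefore makes at most $\kappa^2/\beta^2$ hits.

When the loop ends, all training examples and all unexamined examples satisfy $\langle s,c\rangle\ge1-\beta$. In particular $\|c\|^2\ge(1-\beta)^2K$. Lemma 2.1 gives $\langle u,d\rangle\ge\|c\|$, so

$$\|u^\perp\|^2\le\|u\|^2-(1-\beta)^2K\le\|u\|^2-K+2\beta\kappa^2. \tag{3}$$

Every unexamined $s$ has $\langle s,d\rangle\ge(1-\beta)/\sqrt K$, so

$$\|s^\perp\|^2\le b:=1-(1-\beta)^2/K\le1-1/K+2\beta. \tag{4}$$

Since $\|u^\perp\|\le\kappa$ and $0<b\le1$, inequalities (3) and (4) imply

$$b\|u^\perp\|^2\le\min(\nu+4\beta\kappa^2,\ \kappa^2). \tag{5}$$

Choose $a$ with $|a-\langle u,d\rangle|\le\beta$, and build the list during the run. Whenever line 11 is reached, supply an unexamined ghost misclassified by $u$. If there is none, end the list.

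For the choice $v=u^\perp$ we have $|g(s)-\langle s,u\rangle|\le\beta$ for every $s$ in the pool. Hence $u^\perp$ satisfies all constraints of the second loop, and $\|v\|\le\|u^\perp\|$ throughout.

A hit in the second loop raises $g(s)$ by at least $\beta$, and so increases $\|v\|^2$ by at least $\beta^2$. There are again at most $\kappa^2/\beta^2$ hits.

An example read at line 12 is unexamined, so it satisfies (4). Its value $g(s)$ falls from at least $1-2\beta$ to at most $\beta$, which increases $\|v\|^2$ by at least $(1-3\beta)^2/b$. By convexity,

$$(1-t)^{-2}\le1+6t\qquad(0\le t\le1/2). \tag{6}$$

By (5) and (6), the length of the list is at most

$$\frac{b\|u^\perp\|^2}{(1-3\beta)^2}\le\nu+4\beta\kappa^2+18\beta\kappa^2=\nu+\varepsilon .$$

The run is therefore finite. By the construction of the list, it stops only when every ghost misclassified by $u$ has been examined. □

**Theorem 4.2.** (*Upper bound*): *For $\kappa\ge1$ and $0<\varepsilon\le1$ there is a constant $C=O(\kappa^6/\varepsilon^2)$ with the following property. For every $P$, every $m$ and every $\delta\in(0,1)$, with probability at least $1-\delta$, all $w$ with $\gamma(w)\ge R/\kappa$ satisfy*

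$$\operatorname{err}(w)\le\frac{\ell+C\ln(\ell+3)}m,\qquad \ell=\lfloor\nu(\gamma^*,\gamma(w))+\varepsilon\rfloor\ln m+\ln\frac1\delta .$$

Both margins in this bound are measured on the training set. The distribution itself need not be separable.

**Proof.** Since $\nu(\gamma^*,\gamma(w))\le\kappa^2-1$, the integer $n=\lfloor\nu(\gamma^*,\gamma(w))+\varepsilon\rfloor$ lies in $[0,\kappa^2]$. Fix $n$, and let $W_n$ be the set of vectors with $\gamma(w)\ge1/\kappa$ and this value of $n$. Take $\beta$ as in Lemma 4.1, and put $h=2\kappa^2/\beta^2$ and $k=\lfloor(L-1)mp\rfloor$, with $L$ and $p$ chosen below.

Suppose some $w\in W_n$ misclassifies at least $k$ ghosts. By Lemma 4.1, some advice with a list of length at most $n$ makes Algorithm 1 perform at least $k$ examinations with at most $h$ hits. For that advice, $H_k\le h$.

There are at most $(\kappa/\beta+1)(2Lm)^n$ choices of advice, and each defines an inspection. Apply Lemma 2.2 with $\theta=1/L$ and take a union bound:

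$$\Pr[\exists w\in W_n:\operatorname{err}(w)\ge p]\le2(\kappa/\beta+1)(2Lm)^nL^h\exp\big(1-(1-1/L)^2mp\big).$$

As $L\ge2$, there is a constant $C_1=O(\kappa^6/\varepsilon^2)$ for which the right side is at most

$$\frac{L^{C_1}m^n}{\kappa^2+1}\exp\big(-(1-1/L)^2mp\big).$$

Now put $\ell=n\ln m+\ln(1/\delta)$, $L=\lceil\ell\rceil+2$ and $mp=(1+6/L)(\ell+C_1\ln L)$. By (6), the probability is at most $\delta/(\kappa^2+1)$. This holds trivially when $p>1$. Since $mp\le\ell+6+4C_1\ln(\ell+3)$, summing over $n$ completes the proof. □

We say that $P$ *has margin* $\gamma$ if the shortest vector $u_P$ with $\langle s,u_P\rangle\ge1$ on the support of $s$ has length $1/\gamma$. In particular, $P_\gamma$ has margin $\gamma$.

**Corollary 4.3.** *Fix $0<\gamma_f\le\gamma<R$ and a distribution $P$ with margin $\gamma$, and let $N=\lfloor\nu(\gamma,\gamma_f)\rfloor$.*

(a) *With probability tending to one,*

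$$mE_m(\gamma_f)\le N\ln m+O(\ln\ln m).$$

*For $P=P_\gamma$ this holds with equality.*

(b) *We have $N=0$ if and only if $\gamma_f>\gamma\sqrt{1-\gamma^2/R^2}$. In that case, almost surely along an infinite i.i.d. sample, $E_m(\gamma_f)=0$ for all large $m$.*

**Proof.** Let $u_m$ be the shortest vector with $\langle s_i,u_m\rangle\ge1$ for $i\le m$. The norms $\|u_m\|$ are nondecreasing and at most $1/\gamma$, so the sequence is Cauchy by Lemma 2.1. Its limit satisfies the constraints of the whole infinite sample, which is almost surely dense in the support. Hence $u_m\to u_P$ and $\gamma^*\to\gamma$.

(a) Choose $\varepsilon>0$ with $\nu(\gamma,\gamma_f)+2\varepsilon<N+1$. For large $m$, all $w\in\mathscr V(z_m,\gamma_f)$ satisfy

$$\nu(\gamma^*,\gamma(w))\le\nu(\gamma^*,\gamma_f)\le\nu(\gamma,\gamma_f)+\varepsilon.$$

Apply Theorem 4.2 with $\kappa=R/\gamma_f$ and $\delta=1/\ln m$. Equality for $P_\gamma$ follows from Theorem 3.2.

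(b) The equivalence is a rearrangement of $\nu(\gamma,\gamma_f)<1$. The condition can also be written as

$$\arccos(\gamma_f/\gamma)+\arccos(\gamma/R)<\pi/2 .$$

By Lemma 2.1, a unit vector $w\in\mathscr V(z_m,\gamma_f)$ has $\langle w,u_m\rangle\ge\gamma_f\|u_m\|^2$. Its angle with $u_P$ is therefore at most $\arccos(\gamma_f/\gamma)+o(1)$, uniformly in $w$. Every $s$ in the support makes an angle of at most $\arccos(\gamma/R)$ with $u_P$. For large $m$, the angle between $w$ and $s$ is thus acute. □

**Corollary 4.4.** *Fix $0<\gamma_f<R$ and let $N_0=\lfloor(R/\gamma_f-1)^2\rfloor$. For every $P$, $m$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$mE_m(\gamma_f)\le\ell+C\ln(\ell+3),\qquad \ell=N_0\ln m+\ln(1/\delta),$$

*where $C$ depends only on $R/\gamma_f$. In infinite dimension, $N_0$ cannot be replaced by a smaller number.*

**Proof.** By (1), $\nu(\gamma,\gamma_f)\le(R/\gamma_f-1)^2$, with equality at $\gamma=\sqrt{R\gamma_f}$. The bound follows from Theorem 4.2 with $\varepsilon$ so small that $(R/\gamma_f-1)^2+\varepsilon<N_0+1$. Sharpness follows from Theorem 3.2 with $\gamma=\sqrt{R\gamma_f}$. □

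It follows that the dimension-free hard margin bound needs its logarithm precisely when $\gamma_f\le R/2$.

## 5. Solutions found by the incremental margin algorithm

We recall IMA [14]. It starts from $w=0$ and $\gamma_f=0$, and makes passes through $z_m$, either in the sample order or with a fresh uniform shuffle for each pass. An example is a mistake if $\langle s,w\rangle<\gamma_f\|w\|$ or $\langle s,w\rangle\le0$. The second condition is the usual perceptron convention, and it lets the algorithm start. A mistake causes the update

$$w\leftarrow\lambda w+\eta s,\qquad \lambda=1-\eta\gamma_f/\|w\|,$$

where $\eta>0$, and $\lambda=1$ if $w=0$.

After a pass without mistakes, $w$ is recorded as a *solution*. The algorithm then continues from $w$ with

$$\gamma_f\leftarrow\max\big(\tfrac12(\gamma^+(w)+\gamma^-(w)),\ (1+\delta_0)\gamma_f\big),$$

where $\gamma^\pm(w)$ are the margins on the two classes and $\delta_0>0$. If a class is absent, it stops. The parameters $\eta$ and $\delta_0$ are fixed in advance. An interruption or an iteration limit only shortens the sequence of solutions.

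Hanneke and Kontorovich [9] use stable compression to prove the optimal bound for the ordinary perceptron. That method charges for every update, and the update bound of FMP diverges as $\gamma_f\to\gamma^*$. We show that late updates cost very little. The first lemma is the FMP convergence argument of [14], adapted to a changing fixed margin.

**Lemma 5.1.** *Suppose that the first $t\ge1$ updates use fixed margins at most $\rho$. Suppose also that a unit vector $d$ has $\langle s,d\rangle\ge\mu\ge\rho>0$ for all examples used in these updates. Then $\mu-\rho\le R/\sqrt t$.*

**Proof.** By induction, $\langle w,d\rangle\ge\eta\mu$ after each update, because this inequality makes the next $\lambda$ nonnegative. Each update increases $\langle w,d\rangle$ by at least $\eta(\mu-\rho)$. It increases $\|w\|^2$ by at most $\eta^2R^2$, since for $w\ne0$

$$\lambda^2\|w\|^2+2\eta\lambda\langle s,w\rangle\le\lambda^2\|w\|^2+2\eta\lambda\gamma_f\|w\|=\|w\|^2-\eta^2\gamma_f^2 .$$

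Therefore $t\eta(\mu-\rho)\le\|w\|\le\eta R\sqrt t$. □

**Lemma 5.2.** *Let $B$ be a positive integer. There are at most $e^{6B}$ finite sets of positive integers whose $i$th largest element is at most $B^3/i^2$ for every $i$.*

**Proof.** Give the integer $j$ the weight $\min(1,B^2/j^2)$, and give a set the product of the weights of its elements. The weights of the integers sum to at most $2B$, so all finite sets together weigh at most $e^{2B}$. Each set in the statement weighs at least $\prod_{i\le B}(i/B)^4\ge e^{-4B}$. □

**Theorem 5.3.** (*IMA Generalization Theorem*): *There is an absolute constant $C$ such that, for every $P$, $m$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every solution $w$ recorded by IMA satisfies*

$$\operatorname{err}(w)\le\frac Cm\left(\frac{R^2}{\gamma^{*2}}+\ln\frac1\delta\right).$$

The proof describes a hypothesis by the times at which an auxiliary on-line learner has to be corrected, an idea of Ben-David et al. [3].

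**Proof.** Take $R=1$ and $L=2$. In the shuffled case, generate the shuffles by restricting independent uniform permutations of the pool. Condition on the pool and on these permutations.

*The inspection.* We simulate IMA on the pool. During a pass, known training examples are processed normally and known ghosts are skipped. An unexamined example is examined only if it would be a mistake. To compute $\gamma^\pm(w)$, go through each class of the pool in increasing order of $\langle s,w\rangle$, breaking ties by position and examining as needed, until a training example is reached.

A hit during a pass causes an update. A computation of $\gamma^\pm$ makes at most two hits, and makes none unless there has been an update since the previous computation. The first computation is preceded by an update. Thus the number of hits is at most three times the number of updates. Also, when a solution is recorded, every ghost that it misclassifies has been examined, because the last pass visited the whole pool.

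Fix an integer $q\ge1$. Let $G$ be the event that every initial and every final segment of the completed answer sequence, of any length $j\ge q$, contains at least $j/4$ hits. By (2) with $\theta=1/2$ and by symmetry, a given segment fails with probability at most $e^{-j/14}$. Hence $\Pr[G^c]\le30e^{-q/14}$.

Suppose that $G$ holds, that $1/\gamma^{*2}\le q$, and that a solution $w$ misclassifies at least $2600q$ ghosts. Let $T\ge2600q$ be the number of examinations made when $w$ is recorded. Put $\rho=\gamma(w)>0$ and $u=w/(\rho\|w\|)$. All fixed margins used so far are at most $\rho$.

*Little room remains for late corrections.* Let $c_j$ be the shortest vector with $\langle s,c_j\rangle\ge1$ for the hits among the first $j$ examinations. For $q\le j\le T$, at least $j/12$ updates have been made once the $j$th examination has been processed, and they use only these hits. Lemma 5.1 gives

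$$\rho\le\gamma^*\le1/\|c_j\|\le\rho+\sqrt{12/j}.$$

Taking $j=T$ shows that $\rho\ge\gamma^*/2$, so $\|u\|^2=\rho^{-2}\le4q$. Since $\rho^{-2}-\mu^{-2}\le2(\mu-\rho)/\rho^3$ for $\mu\ge\rho$, we obtain

$$\|u\|^2-\|c_j\|^2\le56\,q^{3/2}/\sqrt j\qquad(q\le j\le T). \tag{7}$$

*The auxiliary learner.* Let $s_{(j)}$ be the $j$th examined example. For a fixed set $I$ of steps, let $v_j$ be the shortest vector, if one exists, such that

$$\langle s_{(i)},v_j\rangle\ge1\ \text{ for hits } i\le j,\qquad \langle s_{(i)},v_j\rangle\le0\ \text{ for } i\in I,\ i\le j.$$

Call step $j$ *marked* if $v_{j-1}$ exists, $\langle s_{(j)},v_{j-1}\rangle<1/2$, and the conditional probability of a hit at step $j$ is at least $1/4$. Whether a step is marked is known before its answer.

Let $F_j$ count the marked steps up to $j$, and let $D_j$ count the hits among them. Then $2^{-D_j}(8/7)^{F_j}$ is a nonnegative supermartingale starting at 1. By the maximal inequality,

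$$\Pr[\exists j:\ F_j\ge2582q,\ D_j\le16q]\le2^{16q}(7/8)^{2582q}\le e^{-310q}. \tag{8}$$

*The choice of $I$.* For the solution above, define $I$ inductively: a step $j$ with $q<j\le T$ belongs to $I$ if $\langle s_{(j)},u\rangle\le0$ and $\langle s_{(j)},v_{j-1}\rangle\ge1/2$. The vector $u$ satisfies all the constraints, so $\|c_j\|\le\|v_j\|\le\|u\|$.

By Lemma 2.1, each step in $I$ and each marked hit increases $\|v_j\|^2$ by at least $1/4$. Hence $|I|\le16q$ and $D_T\le16q$. On $G$, a ghost misclassified by $w$ is examined in one of the first $q$ steps, in one of the last $q$ steps of the completed sequence, in a step of $I$, or in a marked step. Therefore $F_T\ge2600q-18q=2582q$, and the event in (8) occurs for this $I$.

If $j$ is the $i$th largest element of $I$, then (7) gives

$$i/4\le\|u\|^2-\|v_{j-1}\|^2\le56\,q^{3/2}/\sqrt{j-1}.$$

Thus $j\le2(j-1)\le(50q)^3/i^2$. By Lemma 5.2, $I$ belongs to a fixed family of at most $e^{300q}$ sets.

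*Conclusion.* A union bound in (8), the bound on $\Pr[G^c]$ and Lemma 2.2(a) yield

$$\Pr\big[1/\gamma^{*2}\le q\text{ and some solution has }\operatorname{err}(w)\ge2600q/m\big]\le2\big(30e^{-q/14}+e^{-10q}\big)\le62e^{-q/14}.$$

The sum over $q\ge q_0=\lceil14\ln(900/\delta)\rceil$ is at most $\delta$. Outside these events, take $q=\max(q_0,\lceil1/\gamma^{*2}\rceil)$. Since $1/\gamma^{*2}\ge1$, the bound follows. □

## 6. Numerical values

For $\gamma_f=(1-\alpha)\gamma^*$, the coefficient is

$$N=\left\lfloor\left(\frac{R^2}{\gamma^{*2}}-1\right)\left(\frac1{(1-\alpha)^2}-1\right)\right\rfloor .$$

It vanishes exactly when $\alpha<\alpha_c=1-\sqrt{1-\gamma^{*2}/R^2}$.

Table 1 evaluates these quantities at the last stage reported for each data set in Table 2 of [14]. We take $R=1$, as for a Gaussian kernel without bias, and use the reported SVM margin as $\gamma^*$. The entries describe the worst distributions having these margins. They are not error estimates for the data sets.

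**Table 1.** Worst-case coefficients for the margins reported in [14].

| Data set | $\gamma^*$ | $\gamma_f$ | $\alpha$ | $\alpha_c$ | $N$ | $N_0$ |
|---|---|---|---|---|---|---|
| Bupa | 0.03327 | 0.03039 | 8.7% | 0.055% | 179 | 1017 |
| Pima | 0.03479 | 0.03212 | 7.7% | 0.061% | 142 | 908 |
| WDBC | 0.04975 | 0.04652 | 6.5% | 0.12% | 57 | 420 |
| Ionosphere | 0.07662 | 0.07201 | 6.0% | 0.29% | 22 | 166 |
| Sonar | 0.07720 | 0.07308 | 5.3% | 0.30% | 19 | 160 |
| Wine | 0.03249 | 0.03078 | 5.3% | 0.053% | 108 | 991 |

Knowing that the margin is nearly maximal reduces the coefficient from $N_0$ to $N$, a factor between five and ten. All six runs still stop well short of the threshold $\alpha_c$.

## 7. Discussion

We have determined the leading coefficient of the worst-case error over the fixed margin version space. No dimension-free bound that uses only $R$, $\gamma^*$ and the margin attained can have a smaller one. The solutions of IMA avoid the logarithm at every stage, so their guarantee depends on how they are found as well as on their margin.

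The exact coefficient is an asymptotic statement. The constant in Theorem 4.2 is large, and we have not determined the coefficient of $\ln\ln m$. Unbounded dimension is also essential: in a fixed dimension and for fixed $\gamma_f$, a finite cover of the unit sphere gives error $O(1/m)$. Soft margins and hyperplanes with an unpenalized bias are not treated here.
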